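# MaxSim Can Have a Flat Spectrum: Limits of Data-Adaptive Fixed-Dimensional Encodings for Multi-Vector Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

A Fixed-Dimensional Encoding (FDE) replaces the MaxSim score of multi-vector retrieval by one inner product. Recent methods shrink FDEs by fitting them to the corpus, for example with PCA. Existing lower bounds do not constrain these methods, because they concern the worst query–document pair while PCA minimizes an average. We construct a corpus of $N=m^{\tilde\Omega(\epsilon^{-2/3})}$ documents, each with at most $m$ tokens, on which every encoding with root-mean-square error $\epsilon$ needs more than $N/2$ dimensions. For large $m$, its centered score matrix is nearly a multiple of a Hadamard matrix. We also show that, for single-token queries whose scores have spread $\epsilon$, the largest possible stable rank of a centered score matrix is $m^{\tilde\Theta(\epsilon^{-1/2})}$. Finally, we give a data-oblivious FDE of dimension $\exp(O(\epsilon^{-2/3}\log^5\frac{m}{\epsilon\delta}))$ that approximates each score within $\epsilon$ with probability $1-\delta$. This lowers the factor $\epsilon^{-2}$ in MUVERA's exponent to $\epsilon^{-2/3}$, at the price of additional logarithms.

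## 1 Introduction

Multi-Vector Retrieval (MVR) keeps one embedding per token and compares a query with a document by MaxSim [16]. MUVERA [10] reduces this comparison to an inner product, so that single-vector indexes can be used. For $m$ tokens and error $\epsilon$, it needs $m^{O(1/\epsilon^2)}$ dimensions. This is nearly optimal if **every** score must be preserved [14; 15].

Practical systems use far fewer dimensions by adapting to the data. AC-FDE [6] selects hash functions on the corpus and then applies PCA, and LEMUR [13] learns an encoding by least squares. AC-FDE motivates PCA by a stable-rank bound and checks spectral decay experimentally. This leaves a basic question: **does the spectrum of MaxSim decay quickly on every corpus?**

The known lower bounds do not answer it, because their instances are easy on average. In [14], all but an exponentially small fraction of the scores are equal. The constant-width DNFs of [15] are close in mean square to constant-degree polynomials [19]. These results would allow PCA to reach any fixed accuracy in dimension $O_\epsilon(m^{C\log(1/\epsilon)})$.

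We prove three results. First, **MaxSim can have a flat spectrum**. On an explicit corpus of size $m^{\tilde\Omega(\epsilon^{-2/3})}$, no encoding saves even a factor of two over storing one coordinate per document (Theorem 4.2). Second, we determine the **extremal stable rank** for single-token queries, up to a logarithm in the exponent (Theorem 5.1). It is much smaller than the dimension our corpus requires. Third, **MUVERA's dimension is not optimal for its per-pair guarantee**. Storing a random polynomial in each bucket gives a much smaller encoding at high accuracy (Theorem 6.1).

**Contribution** The main result is an average-error lower bound in which the exponent of $m$ grows polynomially in $1/\epsilon$. It holds for all encodings, including those fitted to both the corpus and the queries. We do not determine the optimal power of $1/\epsilon$, which now lies between $2/3$ and $2$.

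## 2 Preliminaries

### 2.1 Multi-vector Retrieval

Queries $Q$ and documents $P$ are nonempty finite sets of unit vectors in $\mathbb R^d$. We use the normalized score
$$\operatorname{MaxSim}(Q,P)=\frac1{|Q|}\sum_{q\in Q}\max_{p\in P}\langle q,p\rangle .$$
The letters $c,C,\epsilon_0$ denote positive absolute constants. The notation $\tilde\Omega,\tilde\Theta$ hides a factor $\log(1/\epsilon)$.

### 2.2 Fixed-Dimensional Encodings

An *encoding of dimension $D$* is any pair of maps $F_{\rm q},F_{\rm doc}$ into $\mathbb R^D$. It estimates the score by $\langle F_{\rm q}(Q),F_{\rm doc}(P)\rangle$. The maps may depend on the entire dataset.

**Matrix Notation.** The *score matrix* $M$ has one row per query, one column per document, and entries $\operatorname{MaxSim}(Q,P)$. Expectations of matrices are over a uniformly random entry, and $\|A\|_{\rm rms}=(\mathbb E A^2)^{1/2}$.

The estimates of a $D$-dimensional encoding form a matrix $A$ of rank at most $D$. Its *RMS error* is $\|M-A\|_{\rm rms}$, and its *mean absolute error* is $\mathbb E|M-A|$. By the Eckart–Young theorem, the truncated SVD of $M$ minimizes the RMS error.

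We write $\overline M=M-\mathbb EM$ and call $\mathbb E|\overline M|$ the *spread*. The stable rank is $\operatorname{srank}(A)=\|A\|_F^2/\|A\|_2^2$.

## 3 Method Overview

We make MaxSim compute an entry $H(x,y)$ of a large Hadamard matrix, where the query encodes $x$ and the document encodes $y$. Each document token is a guess $s$ for a short integer vector $S(x,y)$ that determines $H(x,y)$. An error-correcting code keeps every guess that gives the wrong sign far from $S(x,y)$. This follows the Merlin–Arthur protocol for inner product [1], as used in fine-grained complexity [2; 21; 9; 3].

Suppose $S$ is about $T$ times shorter than $x$. Checking a guess through $-\|S-s\|^2$ gives a score gap of order $T^{-2}$, as in [3]. Theorem 5.1 shows that no exact realization of $H$ with single-token queries can do substantially better.

To pass this limit, we drop the term $-\|S\|^2$, which is the same for all guesses. This changes the score matrix only by a matrix of small rank. We also discard the long guesses, which are rarely correct. The remaining tokens are much shorter before normalization, and the gap rises to $T^{-3/2}$.

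## 4 Incompressibility of the Score Matrix

### 4.1 A Coded Inner Product

**Lemma 4.1.** *Let $T\ge1$ be an integer and let $\ell\ge8$ be a power of $8$. There are a set $\mathcal X$ of size $N\ge2^{12\ell T}$, a matrix $H\in\{\pm1\}^{\mathcal X\times\mathcal X}$ with $HH^\top=NI$, vectors $X(x)\in\{\pm1\}^{42\ell T}$, and matrices $W_y$ with $\|W_y\|_2^2\le6T$, such that $S(x,y)=W_yX(x)$ and $V(x,y)=\|S(x,y)\|^2$ satisfy the following.*

1. *For each $y$, the vector $S(x,y)$ takes at most $(T+1)^{252\ell}$ values.*
2. *If $H(x,y)\ne H(z,y)$, then $\|S(x,y)-S(z,y)\|^2\ge4\ell$.*
3. *For each $y$, $\Pr_x[V(x,y)>2016\,\ell T]\le252e^{-\ell}$.*
4. *$\operatorname{Var}_{x,y}V=O(\ell T^2)$.*

The proof is in Appendix A. Algorithm 1 turns these objects into a dataset.

> **Algorithm 1: Construction of the corpus**
>
> **Input:** $T$, $\ell$, and the objects of Lemma 4.1. Put $\gamma=1/(4000\,\ell T^{3/2})$.
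>
> **Stage 1:** For each $x\in\mathcal X$, form the single-token query
> $$q_x=\tfrac1{\sqrt2}\big(X(x)/\sqrt{42\ell T},\ 1,\ 0\big).$$
> **Stage 2:** For each $y,z\in\mathcal X$ such that $s=S(z,y)$ has $\|s\|^2\le2016\,\ell T$, form
> $$p_{y,z}=\Big(2\sqrt2\,\gamma\sqrt{42\ell T}\;W_y^\top s,\ \ \sqrt2\,\gamma\big(2\ell H(z,y)-\|s\|^2\big),\ \ \zeta\Big),$$
> where $\zeta\ge0$ makes the norm equal to one.
>
> **Output:** The queries $\{q_x\}$ and the documents $P_y=\{p_{y,z}\}_z$, with duplicate tokens removed.

### 4.2 A Lower Bound for Average Error

**Theorem 4.2.** *Let $\epsilon<\epsilon_0$ and $\log m\ge C\log^2(1/\epsilon)$. There are $N$ single-token queries and $N$ documents of at most $m$ tokens, in dimension $d\le4\log_2N$, with*
$$N\ \ge\ m^{\,c\,\epsilon^{-2/3}/\log(1/\epsilon)},$$
*for which the following hold.*

*(a) Every encoding with RMS error at most $\epsilon$ has dimension $D>N/2$.*

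*(b) Every encoding with mean absolute error at most $\epsilon$ has dimension $D>N^{1/5}$.*

*(c) For fixed $\epsilon$ and $m\to\infty$, we have $\|\overline M-\alpha H\|_{\rm rms}=o(\alpha)$, where $H$ is a Hadamard matrix and $\alpha\ge2\epsilon$. Consequently, every $A$ of rank at most $D$ satisfies*
$$\mathbb E(M-A)^2\ \ge\ \Big(1-\frac DN-o(1)\Big)\operatorname{Var}(M).$$

The proof is in Appendix B.

**Remark 1.** The theorem applies to repetition selection, blockwise PCA, full PCA and learned encoders, since each produces a low-rank matrix of estimates. By (c), any $o(N)$ principal components explain a vanishing fraction of the variance. The required dimension is also exponential in the token dimension. It is at least $2^{d/4-1}$, while rounding query tokens to an $\epsilon$-net always achieves $(3/\epsilon)^d$.

## 5 The Stable Rank of MaxSim

AC-FDE uses a small stable rank of its FDE matrix to motivate compression. For the score matrix itself, the worst case can be determined almost exactly.

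**Theorem 5.1.** *Let $\epsilon<\epsilon_0$ and $m\ge\epsilon^{-C}$. Let $\mathsf s(m,\epsilon)$ be the supremum of $\operatorname{srank}(\overline M)$ over all datasets with single-token queries, at most $m$ tokens per document, and spread at least $\epsilon$. Then*
$$m^{\,c\,\epsilon^{-1/2}/\log(1/\epsilon)}\ \le\ \mathsf s(m,\epsilon)\ \le\ m^{\,C\epsilon^{-1/2}}.$$
*The lower bound is attained by a score matrix that is exactly a multiple of a Hadamard matrix.*

The proof is in Appendix C.

**Remark 2.** The corpus of Theorem 4.2 has spread greater than $\epsilon$, by part (b) with $D=1$. Its centered stable rank is therefore at most $N^{O(\epsilon^{1/6}\log(1/\epsilon))}$. So a MaxSim matrix can have stable rank an arbitrarily small power of $N$ and still need $(\frac12-o(1))N$ components to explain half of its variance.

## 6 Compact Encodings with Rare Failures

MUVERA's basic guarantee [10, Theorem 2.1] is that each score is accurate with probability $1-\delta$. With $\Lambda=\log\frac m{\epsilon\delta}$, its dimension is $\exp(O(\epsilon^{-2}\Lambda))$. We keep its SimHash buckets but use far fewer of them. In each bucket, the document stores the coefficients of a random polynomial in place of a centroid.

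**Theorem 6.1.** *Let $\epsilon,\delta\in(0,\frac12)$ and $m,d\ge1$. There is a random encoding, chosen independently of the data, of dimension*
$$D\le\exp\big(C\epsilon^{-2/3}\Lambda^5\big),$$
*such that for all $Q,P\subset\mathbb R^d$ with at most $m$ tokens each,*
$$\Pr\big[\,|\langle F_{\rm q}(Q),F_{\rm doc}(P)\rangle-\operatorname{MaxSim}(Q,P)|\le\epsilon\,\big]\ge1-\delta .$$

The proof is in Appendix D. The bound improves on MUVERA whenever $\Lambda=o(\epsilon^{-1/3})$. For $m$ and $1/\delta$ polynomial in $1/\epsilon$, it is $\exp(\epsilon^{-2/3+o(1)})$. In contrast, preserving all scores requires $\exp(\Omega(\epsilon^{-2+\beta}))$ dimensions for any fixed $\beta>0$, once $m$ is a large enough power of $1/\epsilon$ [15].

**Remark 3.** The guarantee suffices for retrieval with re-ranking. Fix a query and $N$ documents. By Markov's inequality, with probability at least $1-\delta-\sqrt\delta$, the best document is estimated accurately and at most $\sqrt\delta N$ documents are not. Re-ranking the top $\lfloor\sqrt\delta N\rfloor+1$ candidates then returns a document within $2\epsilon$ of the best.

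**Remark 4.** Theorem 6.1 is not a matching upper bound for Theorem 4.2. Its rare failures can be very large, so it does not control the mean error.

## 7 Related Work

**Encodings for multi-vector retrieval** MUVERA [10] is oblivious. We quote its corrected bound, since the conference version claimed the exponent $1/\epsilon$ (see [14]). AC-FDE [6], LEMUR [13] and EigenLI [7] use spectral or learned compression. The lower bounds of [14; 15] have larger exponents than ours but concern the maximum error. The bound of [4] concerns preserving all relevance orderings. Jayaram [14] obtains dimension $m^{O(\epsilon^{-1}\log(1/\epsilon))}$ for single-token queries, using a nonlinear function of the inner product.

**Communication and learning** Our code construction comes from the protocol of Aaronson and Wigderson [1]. Abboud, Rubinstein and Williams [2] applied it to similarity search, and Rubinstein [21] introduced algebraic geometry codes to it. Chen and Williams [9] obtained a polynomial gap, which Abboud and Ron-Zewi [3] improved to an inverse square. The lower bound in Theorem 5.1 adapts these reductions. The linearization and truncation that give the exponent $2/3$ are the new steps in Theorem 4.2. Nearly orthogonal families of polytopes were built in [18; 22], with margins that shrink as the dimension grows.

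**Polynomial methods** The upper bound in Theorem 5.1 uses Chebyshev amplification in the manner of Klivans and Servedio [17]. Theorem 6.1 combines a sampled estimate with polynomial approximation, following Alman, Chan and Williams [5]. It also uses the classical probabilistic polynomial for OR [8] and the one-sided sign estimator of [23]. Unlike a threshold test, it must stay bounded when many tokens nearly tie. We ensure this with exponential shifts, a device familiar from graph decomposition [20].

## 8 Conclusion

Fitting an encoding to the data does not make MaxSim compact in general: $m^{\tilde\Omega(\epsilon^{-2/3})}$ dimensions can be necessary even for average error. Any guarantee of polynomial dimension for PCA must therefore rest on assumptions about the corpus or the queries. Our instances are synthetic and our constants are large, so the results do not predict behavior on benchmarks. Closing the gap between the powers $2/3$ and $2$ for average error remains open.

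## A Proof of Lemma 4.1

**The code.** Garcia and Stichtenoth [12] give, for each $\ell=8^i$, a function field over $\mathbb F_{64}$ with genus $g\le\ell$ and at least $7\ell+1$ rational places. Fix one such place $O$. Let $\mathcal C\subset\mathbb F_{64}^{7\ell}$ be the evaluations of the Riemann–Roch space $\mathcal L(3\ell O)$ at $7\ell$ other rational places. This code has three properties.

- **(C1)** $\dim\mathcal C\ge3\ell+1-g>2\ell$, since evaluation is injective.
- **(C2)** A nonzero sum of coordinatewise products of two codewords has at least $\ell$ nonzero coordinates. Indeed, it is the evaluation of a nonzero function in $\mathcal L(6\ell O)$, which has at most $6\ell$ zeros.
- **(C3)** Any $\ell$ coordinates of a uniform codeword are independent and uniform. Indeed, the functions vanishing at these places belong to a divisor of degree $2\ell>2g-2$. By Riemann–Roch they form a subspace of codimension exactly $\ell$.

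**The Hadamard matrix.** Let $\mathcal X=\mathcal C^T$, so that $N\ge64^{2\ell T}$. For $x=(x_1,\dots,x_T)$ and $y$ in $\mathcal X$, put
$$w_r(x,y)=\sum_{b=1}^Tx_b(r)\,y_b(r)\in\mathbb F_{64},\qquad r\in[7\ell].$$
Choose a set $\mathcal I$ of coordinates onto which $\mathcal C$ projects bijectively, and define
$$H(x,y)=(-1)^{\operatorname{Tr}\sum_{r\in\mathcal I}w_r(x,y)},$$
where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. The exponent is a nondegenerate $\mathbb F_2$-bilinear form, so $HH^\top=NI$.

**The real features.** Fix a basis $\beta_1,\dots,\beta_6$ of $\mathbb F_{64}$ over $\mathbb F_2$. Write $x_b(r)=\sum_ux_{bru}\beta_u$ with $x_{bru}\in\{0,1\}$, and likewise for $y$. Set $X(x)_{bru}=(-1)^{x_{bru}}$. For $r\in[7\ell]$ and $u,v\in[6]$, define the integers
$$S(x,y)_{ruv}=\sum_by_{brv}X(x)_{bru}=\sum_by_{brv}-2\sum_bx_{bru}\,y_{brv}. \tag{1}$$
This defines $W_y$. It is block diagonal, with one $6\times T$ zero–one block for each pair $(r,u)$. Hence $\|W_y\|_2^2\le6T$.

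**Property 1.** There are $252\ell$ entries. For fixed $y$, each takes at most $T+1$ values, by (1).

**Property 2.** If $H(x,y)\ne H(z,y)$, then $w(x,y)-w(z,y)=w(x-z,y)$ is nonzero. By (C2), it is nonzero at $\ell$ or more positions $r$. We have
$$w_r(x,y)=\sum_{u,v}\beta_u\beta_v\sum_bx_{bru}y_{brv}.$$
So at each such $r$, one of the integers $\sum_bx_{bru}y_{brv}$ changes when $x$ is replaced by $z$. By (1), the corresponding entry of $S$ changes by at least $2$.

**Property 3.** Fix $y$. Each entry $\Sigma$ of $S$ is a sum of at most $T$ independent signs. For a standard Gaussian $G$,
$$\mathbb E\,e^{\Sigma^2/(4T)}=\mathbb E\,e^{G\Sigma/\sqrt{2T}}\le\mathbb E\,e^{G^2/4}=\sqrt2 .$$
Split $[7\ell]$ into seven groups of size $\ell$. A group and a pair $(u,v)$ determine a class of $\ell$ entries, which are independent by (C3). By Markov's inequality, their squares sum to more than $8\ell T$ with probability at most $2^{\ell/2}e^{-2\ell}\le e^{-\ell}$. A union bound over the $252$ classes proves the claim.

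**Property 4.** Write $V=\sum_rV_r$ with $V_r=\sum_{u,v}S_{ruv}^2$. The term $V_r$ depends only on position $r$ of the codewords, so these terms are pairwise independent by (C3). Also $\mathbb EV_r^2\le36^2\cdot3T^2$. Summing the variances completes the proof. □

## B Proof of Theorem 4.2

**Step 1: Parameters.** Let $T=\lfloor(4000\epsilon)^{-2/3}\rfloor$, and let $\ell$ be the largest power of $8$ with $(T+1)^{252\ell}\le m$. Then
$$\ell>\frac{\log m}{2016\log(T+1)},\qquad \alpha:=2\ell\gamma=\frac1{2000\,T^{3/2}}\ge2\epsilon .$$
The inequality $N\ge2^{12\ell T}$ gives the stated bound on $N$, and $d=42\ell T+2\le4\log_2N$. For large $C$, the hypothesis on $m$ gives $\ell\ge8$ and
$$32\sqrt T\,e^{-\ell/2}\le\alpha/10. \tag{2}$$
By decreasing $\epsilon_0$, we may assume that $N$ exceeds any given constant.

**Step 2: The dataset is valid.** The squared norm of the first two parts of $p_{y,z}$ is at most
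$$2\gamma^2\Big(4\cdot42\ell T\cdot6T\cdot2016\,\ell T+(2018\,\ell T)^2\Big)\le1.3\cdot10^7\,\gamma^2\ell^2T^3<1,$$
so $\zeta$ exists. By Property 2, for fixed $y$ the vector $S(z,y)$ determines $H(z,y)$, and hence determines $p_{y,z}$. Property 1 then gives $|P_y|\le m$. Property 3 shows that $P_y$ is nonempty.

**Step 3: The scores.** Expanding the inner product and completing the square,
$$\langle q_x,p_{y,z}\rangle=\gamma\Big(V(x,y)-\|S(x,y)-S(z,y)\|^2+2\ell H(z,y)\Big).$$
For every $z$,
$$2\ell H(z,y)-\|S(x,y)-S(z,y)\|^2\le2\ell H(x,y), \tag{3}$$
with equality at $z=x$. This is immediate if $H(z,y)=H(x,y)$, and follows from Property 2 otherwise.

The token $p_{y,x}$ is present whenever $V(x,y)\le2016\,\ell T$. Therefore
$$M=\gamma V+\alpha H-Z, \tag{4}$$
where $Z$ vanishes on all such pairs. On every pair, $|M|\le1$ and $V\le252\ell T^2$, so $|Z|\le2\sqrt T$. Property 3 and (2) now give
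$$\|Z\|_{\rm rms}\le32\sqrt T\,e^{-\ell/2}\le\alpha/10 .$$
Since $V(x,y)=\langle X(x)X(x)^\top,\,W_y^\top W_y\rangle$, the matrix $V$ has rank at most $d^2$.

Let $A$ have rank at most $D$, and put $B=A-\gamma V$. Then $B$ has rank at most $D'=D+d^2$, and $M-A=\alpha H-B-Z$.

**Step 4: Part (a).** Suppose $D\le N/2$. Then $D'\le5N/8$. All singular values of $H$ are equal, so Eckart–Young gives
$$\|M-A\|_{\rm rms}\ge\alpha\sqrt{1-D'/N}-\alpha/10>\alpha/2\ge\epsilon .$$

**Step 5: Part (b).** Suppose $D\le N^{1/5}$ and $\mathbb E|M-A|\le\epsilon$. Then $D'\le2N^{1/5}$ and $\mathbb E|\alpha H-B|\le0.6\alpha$. In particular, $\mathbb E|B|\le2\alpha$.

Take an Auerbach basis of the column space of $B$ for the norm $\mathbb E_x|\cdot|$. It gives an expansion with at most $D'$ terms,
$$B(x,y)=\sum_if_i(x)c_i(y),\qquad\mathbb E_x|f_i|=1,\qquad|c_i(y)|\le\mathbb E_x|B(x,y)| .$$
Keep the rows with $\sum_i|f_i(x)|\le10D'$ and the columns with $\mathbb E_x|B(x,y)|\le20\alpha$. By Markov's inequality, they form a rectangle $R$ of measure at least $0.81$.

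Since $\|H\|_2=\sqrt N$, each term of the expansion contributes at most $10D'\cdot20\alpha/\sqrt N$ to $|\mathbb E[\mathbf 1_RHB]|$, where products are entrywise. Hence, for large $N$,
$$\mathbb E|\alpha H-B|\ge\mathbb E[\mathbf 1_RH(\alpha H-B)]\ge0.81\alpha-\frac{200\,\alpha D'^2}{\sqrt N}>0.6\alpha ,$$
a contradiction.

**Step 6: Part (c).** For fixed $\epsilon$ and $m\to\infty$, the parameter $T$ is fixed and $\ell\to\infty$. Thus $\|Z\|_{\rm rms}=o(\alpha)$. By Property 4,
$$\gamma\|V-\mathbb EV\|_{\rm rms}=O(\alpha T/\sqrt\ell)=o(\alpha).$$
Also $\mathbb EH=1/N$. So (4) gives $\|\overline M-\alpha H\|_{\rm rms}=o(\alpha)$ and $\operatorname{Var}(M)=(1+o(1))\alpha^2$. The matrix $A-\mathbb EM$ has rank at most $D+1$, and Eckart–Young gives the last claim. □

## C Proof of Theorem 5.1

### C.1 Upper bound

Let $M$ be an $N_1\times N_2$ score matrix as in the theorem. Put $\mu=\mathbb EM$ and $\sigma=\|\overline M\|_2/\sqrt{N_1N_2}$. Let $\mathsf T_K$ be the Chebyshev polynomial of degree $K$, and define
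$$f(t)=\mathsf T_K(1+t-\mu),\qquad G(q,P)=\sum_{p\in P}f(\langle q,p\rangle).$$
We have $|f|\le1$ on $[-1,\mu]$ and $f\ge1$ on $[\mu,1]$. Moreover, $f(t)\ge\frac12(1+\sqrt{\epsilon/2})^K$ for $t\ge\mu+\epsilon/4$.

At an entry with $\overline M\le0$, we have $|G|\le m$, so $\overline MG\ge-2m$. At an entry with $\overline M>0$, we have $G\ge f(M)-m$, so $\overline MG\ge\overline Mf(M)-2m$.

Since $\overline M$ has mean zero, its positive part has mean at least $\epsilon/2$. Hence $\mathbb E[\overline M\,\mathbf 1_{\overline M\ge\epsilon/4}]\ge\epsilon/4$, and
$$\mathbb E[\overline MG]\ge\frac\epsilon8\big(1+\sqrt{\epsilon/2}\big)^K-2m\ge1$$
for some $K=O(\epsilon^{-1/2}\log(m/\epsilon))$.

Now write $f(t)=\sum_ia_it^i$. The absolute values of the coefficients of $\mathsf T_K$ sum to at most $3^K$, and $|1-\mu|\le2$. So $\sum_i|a_i|\le9^K$. Furthermore,
$$\sum_{p\in P}\langle q,p\rangle^i=\Big\langle q^{\otimes i},\sum_{p\in P}p^{\otimes i}\Big\rangle,$$
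and the two vectors have norms at most $1$ and $m$. Applying the definition of $\sigma$ in each coordinate, followed by Cauchy–Schwarz, gives $\mathbb E[\overline MG]\le9^Km\sigma$.

Thus $\sigma\ge9^{-K}/m$. Using $m\ge\epsilon^{-C}$,
$$\operatorname{srank}(\overline M)=\operatorname{Var}(M)/\sigma^2\le m^2\,81^K=m^{O(\epsilon^{-1/2})}.$$

### C.2 Lower bound

Let $T=\lfloor(2000\epsilon)^{-1/2}\rfloor$, and choose $\ell$ as in Appendix B. The assumption $m\ge\epsilon^{-C}$ ensures $\ell\ge8$. In the notation of Appendix A, for $s=S(z,y)$, put
$$\xi_{ru}=\big(\sqrt T,\ (X(x)_{bru})_b\big),\qquad a_{ruv}=\big(-s_{ruv}/\sqrt T,\ (y_{brv})_b\big).$$
Then $\|\xi_{ru}\|^2=2T$, $\|a_{ruv}\|^2\le2T$, and $\langle\xi_{ru},a_{ruv}\rangle=S(x,y)_{ruv}-s_{ruv}$.

Let $\phi_x=(\xi_{ru}^{\otimes2})_{r,u}$ and $\psi_{y,z}=(\sum_va_{ruv}^{\otimes2})_{r,u}$. The norm $\nu=\|\phi_x\|=2T\sqrt{42\ell}$ does not depend on $x$, and
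$$\langle\phi_x,\psi_{y,z}\rangle=\|S(x,y)-S(z,y)\|^2,\qquad\nu\|\psi_{y,z}\|\le1008\,\ell T^2 .$$
With $\gamma'=1/(2000\,\ell T^2)$, define
$$q_x=\tfrac1{\sqrt2}(\phi_x/\nu,\ 1,\ 0),\qquad p_{y,z}=\big(-\sqrt2\,\gamma'\nu\,\psi_{y,z},\ \ 2\sqrt2\,\gamma'\ell H(z,y),\ \ \zeta\big).$$
The first two parts of $p_{y,z}$ have norm less than one, so $\zeta$ can be chosen to make it a unit vector.

Let $P_y$ contain these tokens for all $z$. By Properties 1 and 2, at most $m$ of them are distinct. By (3), $M=\alpha'H$ exactly, with $\alpha'=2\ell\gamma'\ge2\epsilon$.

Since $\mathbb EH=1/N$, the spread is at least $\alpha'(1-1/N)\ge\epsilon$, and
$$\operatorname{srank}(\overline M)\ge\frac{N^2-1}{(\sqrt N+1)^2}\ge\frac N2 .$$
Finally, $N\ge2^{12\ell T}$ gives the stated bound. □

## D Proof of Theorem 6.1

### D.1 A random polynomial for the maximum

**Lemma D.1.** *Let $\eta,\delta\in(0,\frac12)$ and $\lambda=\log\frac m{\eta\delta}$. There is a random polynomial $\Phi$ in $m$ variables, of degree $O(\lambda^6/\eta)$, such that for every $t\in[0,1]^m$,*
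$$\Pr\big[\,|\Phi(t)-\max_jt_j|\le3\eta\,\big]\ge1-\delta .$$

*Proof.* **Step 1: Construction.** Put $\tau=\eta/\lambda\le\eta$, $L=\lceil\log_2m\rceil$ and $K=\lceil C\lambda\rceil$. Let $t'_j=t_j+E_j$, where the $E_j$ are independent exponential variables of mean $\tau$. Except with probability $me^{-\lambda}\le\delta/2$, all $E_j\le\eta$, and then $t'\in[0,2]^m$.

For $0\le i\le L$, let $J_i$ contain each $j\in[m]$ independently with probability $2^{-i}$. Thus $J_0=[m]$. Define
$$\Psi(a)=\prod_{i=0}^L\ \sum_{U\subseteq J_i,\ |U|\le K}(-1)^{|U|}\prod_{j\in U}a_j .$$
If at most $K$ of the $a_j$ with $j\in J_i$ are nonzero, the $i$-th factor equals $\prod_{j\in J_i}(1-a_j)$.

The polynomial $\Psi$ has degree at most $K(L+1)=O(\lambda^2)$. The absolute values of its coefficients sum to at most $(m+1)^{K(L+1)}$. So there is $\kappa=e^{-O(\lambda^3)}$ such that moving each coordinate by at most $\kappa$ within $[0,1]$ changes $\Psi$ by at most $\eta$.

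Let $\Theta=\{\eta,2\eta,\dots,\lfloor1/\eta\rfloor\eta\}$. For each $\theta\in\Theta$, take a polynomial $h_\theta:[0,2]\to[0,1]$ of degree $O(\tau^{-1}\log\frac1\kappa)$ that is at most $\kappa$ on $[0,\theta-\tau]$ and at least $1-\kappa$ on $[\theta,2]$. Its existence is standard (see [11]). Jackson's theorem approximates a ramp from $\frac14$ to $\frac34$ within $\frac18$ in degree $O(1/\tau)$. One then composes with the polynomial giving the probability that a majority of $O(\log\frac1\kappa)$ coins of a given bias land heads.

Set
$$\Phi(t)=\eta\sum_{\theta\in\Theta}\Big(1-\Psi\big(h_\theta(t'_1),\dots,h_\theta(t'_m)\big)\Big).$$
Its degree is $O(\lambda^2)\cdot O(\lambda^4/\eta)$.

**Step 2: One threshold.** Fix $\theta$. Call $j$ *active* if $t'_j>\theta-\tau$, and *high* if $t'_j\ge\theta$. We claim that, except with probability $2e^{-K/11}$, one of the following holds:

- (i) at most $K$ indices are active;
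- (ii) some $J_i$ contains at most $K$ active indices, and one of them is high.

To prove this, condition on the active set $\mathcal A$, and suppose $|\mathcal A|>K$. By memorylessness, its members are high independently, each with probability at least $1/e$. Choose $i\le L$ with $K/4<2^{-i}|\mathcal A|\le K/2$. The Chernoff bound gives $\Pr[|J_i\cap\mathcal A|>K]\le e^{-K/6}$. The probability that $J_i$ contains no high index is at most $e^{-K/(4e)}$. This proves the claim.

For large $C$, a union bound shows that with probability at least $1-\delta$, all $E_j\le\eta$ and (i) or (ii) holds for every $\theta$. Assume this event.

**Step 3: Accuracy.** For each $\theta$, round $h_\theta(t'_j)$ to $0$ for inactive $j$ and to $1$ for high $j$. This changes each value of $\Psi$ by at most $\eta$, and hence changes $\Phi$ by at most $\eta$.

After rounding, in case (ii) one factor of $\Psi$ vanishes. In case (i), all factors lie in $[0,1]$, and the factor for $J_0$ vanishes if some index is high. In both cases, $1-\Psi$ lies in $[0,1]$. It equals $1$ when $\theta\le\max_jt'_j$, and it equals $0$ when $\theta\ge\max_jt'_j+\tau$.

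The rounded sum therefore lies between $\max_jt_j-\eta$ and $\max_jt'_j+\tau\le\max_jt_j+2\eta$. Adding the rounding error proves the lemma. □

### D.2 The encoding

We construct an encoding for one query token $q$ with failure probability at most $\delta/m$. The encoding of $Q$ is the average of the encodings of its tokens, and a union bound then gives the theorem.

**Step 1: Two estimates.** Draw independent standard Gaussian vectors $g_1,g_2,\dots$, and let $u_i=\operatorname{sign}\langle g_i,q\rangle$. Define
$$z_k(p)=\frac{\sqrt{\pi/2}}{k}\sum_{i\le k}u_i\langle g_i,p\rangle .$$
This is an average of independent sub-Gaussian variables with mean $\langle q,p\rangle$. Put $w_k=C\sqrt{\Lambda/k}$. For each fixed $k$, except with probability $\delta/(4m)$,
$$|z_k(p)-\langle q,p\rangle|\le w_k\quad\text{for all }p\in P. \tag{5}$$
Let $n=O(\Lambda/\epsilon^2)$ be the least integer with $w_n\le\epsilon/4$, and let $k=\lceil\epsilon^{-2/3}\Lambda^5\rceil$.

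If $k\ge n$, use one coordinate for each value of $(u_1,\dots,u_n)$. The query vector is the indicator of its value, and the document stores $\max_pz_n(p)$ for each value. The dimension is $2^n\le2^k$, as required.

Otherwise, put $w=w_k>\epsilon/4$ and assume (5) for both $k$ and $n$. Then $|z_n(p)-z_k(p)|\le2w$ for all $p\in P$.

**Step 2: Inside a bucket.** The *bucket* of $q$ is $b=(u_1,\dots,u_k)$. Given the Gaussian vectors, the bucket and the document determine
$$\hat z=\max_{p\in P}z_k(p),\qquad P_b=\{p\in P:z_k(p)\ge\hat z-4w\}.$$
Every maximizer of $z_n$ lies in $P_b$. For $p\in P_b$,
$$t_p=\frac{z_n(p)-\hat z+6w}{8w}\in[0,1].$$
List these values in a fixed order of the tokens, and pad with zeros to length $m$. Draw $\Phi$ from Lemma D.1, independently of the $g_i$, with $\eta=\epsilon/(32w)$ and failure probability $\delta/(4m)$. When $\Phi$ succeeds, the estimate
$$\hat z-6w+8w\,\Phi(t) \tag{6}$$
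is within $24w\eta=3\epsilon/4$ of $\max_pz_n(p)$. It is therefore within $\epsilon$ of $\max_p\langle q,p\rangle$. The total failure probability is less than $\delta/m$.

**Step 3: The dimension.** For fixed $b$ and $P$, each $t_p$ is affine in $(u_1,\dots,u_n)\in\{\pm1\}^n$. Here $\lambda=O(\Lambda)$, so (6) is a multilinear polynomial in these signs of degree at most
$$\Delta=O(\Lambda^6w/\epsilon)=O\big(\Lambda^{13/2}/(\epsilon\sqrt k)\big).$$
Index the coordinates by pairs $(b',U)$ with $b'\in\{\pm1\}^k$, $U\subseteq[n]$ and $|U|\le\Delta$. The query vector has entries $\mathbf 1[b=b']\prod_{i\in U}u_i$. The document vector holds the coefficient of $\prod_{i\in U}u_i$ in its polynomial for bucket $b'$. Their inner product is exactly (6), and
$$\log D\le k\log2+\Delta\log(n+1)=O\Big(k+\frac{\Lambda^{15/2}}{\epsilon\sqrt k}\Big)=O\big(\epsilon^{-2/3}\Lambda^5\big).\qquad\square$$
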